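# Sharpness-Aware Minimization Obeys an Optimal Flatness Bound, With or Without Noise Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2025) explain why Sharpness-Aware Minimization (SAM) prefers flat minima by bounding the Hessian $H$ of every linearly stable minimum. Their bound assumes that the gradient noise is aligned with the Hessian, with some constant $\gamma>0$. We find the optimal form of this theorem. For the same algorithm, with learning rate $\eta$, perturbation size $\rho$ and batch size $B$, stability implies
$$\|H\|_F^2\le \frac{B}{\gamma\,\eta(\eta+2\rho)} .$$
This is strictly stronger for every $\rho>0$, and equality occurs for every $\eta,\rho,B$. We also remove the assumption: every stable minimum satisfies $\|H\|_F^2\le (B+4)/(\eta(\eta+2\rho))$, and the coefficient of $B$ cannot be lowered. We further prove that SAM is unstable at every minimum where Stochastic Gradient Descent (SGD) is marginally stable. Finally, we describe which Hessian spectra occur at stable minima, exactly when the nonzero eigenvalues are equal and within a factor of two in general.

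## 1 Introduction

SAM (Foret et al., 2021) evaluates each gradient after a small ascent step, and in practice it reaches flatter minima than SGD. Linear stability offers an explanation: an optimizer is not expected to settle at a minimum from which small perturbations grow (Wu et al., 2018).

For SGD, Wu et al. (2022) showed that stability and noise alignment force $\|H\|_F^2\le B/(\gamma\eta^2)$. Zhou et al. (2025, Theorem 4.1) extended the argument to SAM and obtained
$$\|H\|_F^2\Big(1+\frac{\rho^2\gamma}{B}\|H\|_F^2\Big)\le\frac{B}{\eta^2\gamma}.\tag{1}$$

This leaves three questions. First, (1) improves on SGD only at second order in $\rho/\eta$; is the true effect larger? Second, (1) becomes empty as $\gamma\to0$; is alignment needed? Third, a smaller upper bound does not show that SAM rejects any particular minimum that SGD accepts; how are the two sets of stable minima related?

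We answer all three. The optimal bound is the SGD bound at the learning rate
$$\eta_{\rm eff}:=\sqrt{\eta(\eta+2\rho)},$$
so the effect of $\rho$ is of first order. Alignment is not needed. Moreover, SGD is exponentially stable at every minimum that is stable for SAM.

The main difficulty is that the second-moment operator of SAM, unlike that of SGD, is not self-adjoint. Its Rayleigh quotients therefore need not bound its spectral radius from below. We transfer the problem to a matrix indexed by training examples, prove that this matrix has nonnegative entries, and symmetrize it with no loss at the extremal minimum.

## 2 Background and Preliminaries

**Notation and Setup.** We work in the setting of Zhou et al. (2025). A scalar-output model $f(x;\theta)$ is trained on $n$ examples with the squared loss, and $\theta^\star$ interpolates them. Translate $\theta^\star$ to $0$ and put $g_s=\nabla_\theta f(x_s;\theta^\star)$. The linearized model has loss
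$$\mathcal L(\theta)=\tfrac12\theta^\top H\theta,\qquad H=\mathbb E[gg^\top],$$
where $g$ is uniform on $g_1,\dots,g_n$. We assume $H\ne0$. Components in $\ker H$ affect neither the loss nor the gradients, so we restrict to the range of $H$. There we write $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$.

**Sharpness-Aware Minimization.** The algorithm in (1) is unnormalized SAM with independent ascent and descent batches. Each batch has $B$ examples drawn with replacement. If $H_t'$ and $H_t''$ are the averages of $gg^\top$ over the two batches, the update is
$$\theta^{t+1}=A_t\theta^t,\qquad A_t=I-\eta H_t'(I+\rho H_t'').\tag{2}$$
Throughout, $\eta,\rho>0$. Setting $\rho=0$ gives SGD. Let $k(\lambda)=\lambda+\rho\lambda^2$, and let $\Lambda>0$ solve $\eta k(\Lambda)=2$.

**Definition 2.1 (Linear stability).** The minimum is *linearly stable* if there is a $C$ such that $\mathbb E\mathcal L(\theta^t)\le C\mathcal L(\theta^0)$ for all $t$ and $\theta^0$. Its *growth rate* $r_{\rm SAM}$ is the spectral radius of $X\mapsto\mathbb E[A_tXA_t^\top]$ on symmetric matrices. The rate $r_{\rm SGD}$ is defined in the same way with $\rho=0$.

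**Noise Alignment.** The single-example gradient covariance is
$$\Sigma(\theta)=\mathbb E[(g^\top\theta)^2gg^\top]-H\theta\theta^\top H.$$
The proof of (1) uses the following hypothesis.

**Assumption 2.2.** There is a $\gamma>0$ with $\operatorname{Tr}(\Sigma(\theta)H)\ge2\gamma\|H\|_F^2\,\mathcal L(\theta)$ for all $\theta$.

We use instead an *average alignment*, which is defined at every minimum:
$$\bar\gamma:=\frac{\mathbb E(g^\top Hg)^2-\operatorname{Tr}H^4}{\|H\|_F^4}.$$
If Assumption 2.2 holds, summing it over $\theta=\sqrt{\lambda_i}\,e_i$ gives $\bar\gamma\ge\gamma$. In every case, Jensen's inequality gives $\mathbb E(g^\top Hg)^2\ge\|H\|_F^4$, and hence
$$\bar\gamma\|H\|_F^2\ge\|H\|_F^2-\lambda_1^2.\tag{3}$$

## 3 How Sharp a Stable Minimum of SAM Can Be

Our results establish four claims.

| Claim | Content | Result |
|---|---|---|
| **C1** | Stable minima obey the SGD bound at learning rate $\eta_{\rm eff}$. | Theorem 3.1 |
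| **C2** | At sharper minima the expected loss grows exponentially. | Theorem 3.2 |
| **C3** | The bound is attained, and so is the growth rate near the threshold. | Proposition 3.3 |
| **C4** | SAM rejects every minimum at the stability edge of SGD. | Theorem 3.4 |

A one-parameter model shows where $\eta_{\rm eff}$ comes from.

**Example.** Let $d=1$, and let the batch curvature have mean $\lambda$ and variance $q$. One step of (2) multiplies the expected loss by
$$\begin{aligned}\varphi(\lambda,q)&:=1-2\eta k(\lambda)+\eta^2(\lambda^2+q)\big((1+\rho\lambda)^2+\rho^2q\big)\\&\phantom{:}=\big(1-\eta k(\lambda)-\eta\rho q\big)^2+\eta_{\rm eff}^2\,q .\end{aligned}\tag{4}$$
Thus stability requires $\eta_{\rm eff}^2q\le1$.

In higher dimension the batch Hessians need not commute, and noise can pass between directions of different curvature. We show that this never relaxes the constraint.

### 3.1 Guarantees for C1 and C2: linear stability analysis

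**Theorem 3.1 (C1. Proof in Appendix B.4).** *Every minimum that is linearly stable for (2) satisfies*
$$\bar\gamma\,\|H\|_F^2\le\frac{B}{\eta(\eta+2\rho)}.$$
*In particular:*

*(a) under Assumption 2.2, $\displaystyle\|H\|_F^2\le \frac{B}{\gamma\,\eta(\eta+2\rho)}$;*

*(b) with no assumption on the noise, $\displaystyle\|H\|_F^2\le\frac{B+4}{\eta(\eta+2\rho)}$.*

**Theorem 3.2 (C2. Proof in Appendix B.4).** *Every minimum satisfies*
$$r_{\rm SAM}\ge\min\Big\{\frac{\eta(\eta+2\rho)\,\bar\gamma\|H\|_F^2}{B},\ 1+\frac{\eta}{2\rho}\Big\}.$$
*For each $\theta^0$ outside a proper subspace, there is a $c>0$ with $\mathbb E\mathcal L(\theta^t)\ge c\,r_{\rm SAM}^t$ for all $t$.*

**Comparison with earlier bounds.** The table lists upper bounds on $\gamma\eta^2\|H\|_F^2/B$. The middle row is obtained by solving (1).

| | Bound | $\rho=\eta/10$ | $\rho=\eta$ |
|---|---|---|---|
| SGD (Wu et al., 2022) | $1$ | $1$ | $1$ |
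| SAM (Zhou et al., 2025) | $2/\big(1+\sqrt{1+4\rho^2/\eta^2}\big)$ | $0.990$ | $0.618$ |
| SAM (Theorem 3.1(a)) | $1/(1+2\rho/\eta)$ | $0.833$ | $0.333$ |

For small $\rho/\eta$, the relative gain over SGD rises from about $(\rho/\eta)^2$ to about $2\rho/\eta$. For large $\rho/\eta$, the ratio of the two SAM bounds tends to $2$. Part (b) improves on (1) by an unbounded factor as $\gamma\to0$.

### 3.2 Guarantee for C3: matching constructions

**Proposition 3.3 (C3. Proof in Appendix B.5).** *Fix any $\eta,\rho,B$.*

*(a) For each $0<q\le1/(2\eta\rho)$, there is a linear model for which Assumption 2.2 is an equality, $\gamma\|H\|_F^2/B=q$, and*
$$\mathbb E\mathcal L(\theta^t)=(\eta_{\rm eff}^2q)^t\,\mathcal L(\theta^0).$$
*The choice $q=\eta_{\rm eff}^{-2}$ gives a stable minimum with equality in Theorem 3.1(a).*

*(b) For each prescribed $\gamma\in[1,B]$, some stable minimum satisfies Assumption 2.2 and $\|H\|_F^2>(B/\gamma-1)/\eta_{\rm eff}^2$.*

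**Support for C3.** By (a), Theorem 3.2 is optimal whenever its first term is the smaller one. This range contains the stability threshold in its interior. By (b) with $\gamma=1$, the supremum of $\eta_{\rm eff}^2\|H\|_F^2$ over all stable minima of all models lies between $B-1$ and $B+4$.

### 3.3 Guarantee for C4: SAM and SGD at the same minimum

**Theorem 3.4 (C4. Proof in Appendix B.6).** *Use the same $\eta$ and $B$ for both algorithms, and let $\rho>0$. If $r_{\rm SAM}\le1$, then $r_{\rm SGD}<1$.*

**Support for C4.** If $r_{\rm SGD}=1$, switching to SAM with any $\rho>0$ gives $r_{\rm SAM}>1$. Zhou et al. (2025) deduce escape after a switch from the empirical relation $\|H\|_F^2\approx B/(\gamma\eta^2)$. Theorem 3.4 covers every minimum at the stability edge of SGD, whatever its Frobenius norm.

## 4 Does SAM Tighten Every Measure of Sharpness?

The same method controls the whole spectrum. For $0<\lambda\le\Lambda$, let $\nu(\lambda)\ge0$ solve $\varphi(\lambda,\nu(\lambda))=1$. There is exactly one such solution, since $\varphi(\lambda,0)\le1$ and $\varphi$ increases to infinity in $q\ge0$. Define
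$$\Psi(H)=\sum_{i=1}^d\frac{\lambda_i^2}{\lambda_i^2+B\nu(\lambda_i)}.$$
Call $H$ *attainable* if some model has a minimum with Hessian $H$ that is linearly stable for (2).

**Theorem 4.1 (Proof in Appendix C.1).** *An attainable $H$ has $\lambda_1\le\Lambda$ and $\Psi(H)\le2$. Conversely, $H$ is attainable if $\lambda_1\le\Lambda$ and $\Psi(H)<1$. When $\lambda_1=\dots=\lambda_d\le\Lambda$, it is attainable if and only if $\Psi(H)\le1$.*

As $\lambda\to0$ we have $\nu(\lambda)\sim2\lambda/\eta$, whatever the value of $\rho$. So an independent ascent batch has little effect on many small eigenvalues. Reusing the descent batch changes this.

**Proposition 4.2 (Proof in Appendix C.2).**

*(a) For every $\rho>0$, the supremum of $\operatorname{Tr}H$ over attainable $H$ equals $2B/\eta$.*

*(b) Suppose instead that $H_t''=H_t'$ in (2), with $\rho\ge0$. Then every linearly stable minimum satisfies $\operatorname{Tr}H\le B\Lambda$ and $\|H\|_F^2\le(B+3)/\eta_{\rm eff}^2$.*

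With independent batches, SAM therefore leaves the SGD trace bound $2B/\eta$ unchanged. A shared batch lowers it, because $\Lambda<2/\eta$ for $\rho>0$. Theorem 3.1(b) holds for both variants.

## 5 Conclusion and Limitations

We determined the optimal Frobenius bound for stable minima of SAM, removed the alignment hypothesis, and compared SAM with SGD at each individual minimum.

**Limitations.** Like (1), the results concern mean-square stability of unnormalized SAM on the linearized model. They do not describe the nonlinear trajectory after escape, and they do not show that SGD ends at its stability edge. The main proof uses scalar outputs. We do not know whether the cap in Theorem 3.2 can be removed, or whether the constant $2$ in Theorem 4.1 can be replaced by $1$. The shared-batch bounds are not claimed to be optimal.

## References

- Agarwala, A. and Dauphin, Y. (2023). SAM operates far from home: eigenvalue regularization as a dynamical phenomenon. arXiv:2302.08692.
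- Agarwala, A. and Pennington, J. (2024). High dimensional analysis reveals conservative sharpening and a stochastic edge of stability. arXiv:2404.19261.
- Andriushchenko, M. and Flammarion, N. (2022). Towards understanding sharpness-aware minimization. ICML.
- Behdin, K. et al. (2023). mSAM: Micro-batch-averaged sharpness-aware minimization. arXiv:2302.09693.
- Berman, A. and Plemmons, R. (1994). *Nonnegative Matrices in the Mathematical Sciences*. SIAM.
- Chang, W.-K. and Khanna, R. (2025). A unified stability analysis of SAM vs SGD: Role of data coherence and emergence of simplicity bias. arXiv:2511.17378.
- Deng, J. and Pang, J. (2026). On the implicit flatness bias of sharpness-aware minimization: A linear stability analysis with quantitative hyperparameter bounds. arXiv:2608.03197.
- Foret, P., Kleiner, A., Mobahi, H. and Neyshabur, B. (2021). Sharpness-aware minimization for efficiently improving generalization. ICLR.
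- Kwong, M. K. (1989). Some results on matrix monotone functions. *Linear Algebra Appl.* 118.
- Mulayoff, R. and Michaeli, T. (2024). Exact mean square linear stability analysis for SGD. COLT.
- Schwenk, A. J. (1986). Tight bounds on the spectral radius of asymmetric nonnegative matrices. *Linear Algebra Appl.* 75.
- Shin, S., Lee, D., Andriushchenko, M. and Lee, N. (2023). Critical influence of overparameterization on sharpness-aware minimization. arXiv:2311.17539.
- Wen, K., Ma, T. and Li, Z. (2022). How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
- Wu, L., Ma, C. and E, W. (2018). How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS.
- Wu, L. and Su, W. (2023). The implicit regularization of dynamical stability in stochastic gradient descent. ICML.
- Wu, L., Wang, M. and Su, W. (2022). The alignment property of SGD noise and how it helps select flat minima: A stability analysis. NeurIPS.
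- Zhou, Z., Wang, M., Mao, Y., Li, B. and Yan, J. (2025). Sharpness-aware minimization efficiently selects flatter minima late in training. ICLR. arXiv:2410.10373.

## Appendix A. Related Work

**Stability of SGD.** Wu and Su (2023) proved $\operatorname{Tr}H\le2/\eta$ at batch size one. Our trace bounds follow their idea. Mulayoff and Michaeli (2024) found the exact mean-square threshold of SGD. We use their decomposition of the batch operator into a full-batch part and a single-example part. Agarwala and Pennington (2024) studied a stability condition for SGD that depends on the whole spectrum, in a high-dimensional approximation.

**Stability of SAM.** The closest work is Zhou et al. (2025), whose algorithm and notion of stability we keep. The full-batch threshold $\Lambda$ appears in Agarwala and Dauphin (2023). Behdin et al. (2023) compare necessary stability conditions for SGD and SAM variants, and Shin et al. (2023) give a sufficient condition in terms of Hessian moments. Chang and Khanna (2025) bound $\lambda_1$ through data coherence, using a full-batch ascent step. Deng and Pang (2026) bound $\lambda_1$ for normalized SAM, using a gradient-norm bound and an approximate noise covariance. To our knowledge, (1) was the best Frobenius bound for (2). That the choice of ascent batch changes the implicit bias was shown by Andriushchenko and Flammarion (2022). Wen et al. (2022) linked single-example SAM to the Hessian trace.

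**Matrix tools.** The positivity argument in Lemma B.2 is a case of Kwong's (1989) theorem on operator monotone functions. The last step of Lemma B.3 is the classical geometric symmetrization of a nonnegative matrix; see Schwenk (1986). We prove both in the form needed.

## Appendix B. Proofs in Section 3

### B.1 The second-moment operator

Give the symmetric $d\times d$ matrices the inner product $\langle X,Y\rangle=\operatorname{Tr}(XY)$. Let $\mathcal T(X)=\mathbb E[A_tXA_t^\top]$, with spectral radius $r$. The next lemma holds for any i.i.d. matrices $A_t$ with finite second moments.

**Lemma B.1.** *Linear stability implies $r\le1$. The number $r$ is an eigenvalue of $\mathcal T$. For $\theta^0$ outside a proper subspace, $\mathbb E\mathcal L(\theta^t)\ge c\,r^t$ with $c=c(\theta^0)>0$.*

*Proof.* We have $\mathbb E[\theta^t(\theta^t)^\top]=\mathcal T^t(\theta^0(\theta^0)^\top)$. Since $H\succ0$, stability makes these matrices bounded in $t$. Rank-one matrices span the symmetric matrices, so $r\le1$.

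A linear map that preserves a closed, pointed, convex cone with nonempty interior in finite dimension has an eigenvector in that cone whose eigenvalue is its spectral radius (Berman and Plemmons, 1994, Chapter 1). Hence $\mathcal T^*Z=rZ$ for some nonzero $Z\succeq0$. Scale $Z$ so that $Z\preceq H/2$. Then
$$\mathbb E\mathcal L(\theta^t)\ge\mathbb E[(\theta^t)^\top Z\theta^t]=r^t(\theta^0)^\top Z\theta^0,$$
and $(\theta^0)^\top Z\theta^0>0$ outside $\ker Z$. ∎

**Normalization.** Replace $(g,\eta,\rho)$ by $(\sqrt\rho\,g,\eta/\rho,1)$. This preserves the SAM and SGD iterations, as well as $\bar\gamma$, $\eta_{\rm eff}^2\|H\|_F^2$, $\eta/\rho$ and $\Psi$. Unless we say otherwise, we take $\rho=1$ and write
$$\tau=1/\eta,\qquad\beta=1-1/B,\qquad k_i=k(\lambda_i).$$

Let $S=\{s:g_s\ne0\}$. Define a map $J$ from $\mathbb R^S$ to symmetric matrices, and its adjoint, by
$$Jc=\frac1{\sqrt{nB}}\sum_{s\in S}c_sg_sg_s^\top,\qquad (J^*X)_s=\frac{g_s^\top Xg_s}{\sqrt{nB}}.$$
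Put
$$u_{ij}=\beta\lambda_i\lambda_j,\qquad v_{ij}=1+\lambda_i+\lambda_j+\beta\lambda_i\lambda_j,$$
and let $\circ$ denote the entrywise product. Separating equal and distinct positions in a batch gives
$$\mathcal C(X):=\mathbb E[H'XH']=u\circ X+JJ^*X,$$
$$\mathcal D(X):=\mathbb E[(I+H'')X(I+H'')]=v\circ X+JJ^*X.$$
Since the two batches are independent,
$$\mathcal T(X)=X-\eta\big(k(H)X+Xk(H)\big)+\eta^2\,\mathcal C(\mathcal D(X)).\tag{5}$$

### B.2 Reduction to nonnegative matrices

For a symmetric $d\times d$ matrix $F$, define the symmetric $S\times S$ matrix $Q_F$ by $Q_Fc=J^*(F\circ Jc)$. Then
$$Q_F(s,s')=\frac{(g_s\circ g_{s'})^\top F\,(g_s\circ g_{s'})}{nB},\qquad c^\top Q_Fc=\sum_{i,j}F_{ij}(Jc)_{ij}^2.\tag{6}$$
In particular, $Q_F$ has nonnegative entries whenever $F\succeq0$.

Suppose that $z$ satisfies
$$r<z\le1+\frac1{2\tau}.\tag{7}$$
Define
$$l_i=(z-1)\tau^2+2\tau k_i,\qquad l_{ij}=\frac{l_i+l_j}2,\qquad R_{ij}=l_{ij}-u_{ij}v_{ij}.$$
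Quotients and square roots of these arrays are taken entrywise.

**Lemma B.2.** *Under (7), all entries of $l$ and $R$ are positive, and $1/R$, $u/R$, $v/R$ and $l/R$ are positive semidefinite. There are vectors $a,b\in\mathbb R^S$ with positive entries such that, entrywise,*
$$a>Q_{u/R}\,a+Q_{1/R}\,b,\qquad b>Q_{l/R}\,a+Q_{v/R}\,b.\tag{8}$$

*Proof.* **Step 1: a positive solution.** Since $z>r$, the series $W=\sum_{t\ge0}z^{-t-1}\mathcal T^t(I)$ converges. It satisfies $W\succ0$ and $zW-\mathcal T(W)=I$. Put
$$Y=\mathcal D(W)\succ0,\qquad a=J^*W,\qquad b=J^*Y.$$
Both vectors have positive entries. By (5),
$$Y=v\circ W+Ja,\qquad l\circ W=u\circ Y+Jb+\tau^2I.$$
Eliminating $Y$ gives
$$R\circ W=u\circ Ja+Jb+\tau^2I.\tag{9}$$
The diagonal of (9) shows that $R_{ii}>0$, and hence $l_i>0$.

**Step 2: positive semidefiniteness.** The Cauchy matrix $1/l$ is positive semidefinite, because
$$1/l_{ij}=\int_0^\infty e^{-tl_i/2}e^{-tl_j/2}\,dt.$$
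Set $x_i=l_i/(2\tau)>0$ and $x_0=\frac14-\frac{(z-1)\tau}{2}$. By (7), $x_0\ge0$. We have
$$\lambda_i+\tfrac12=\sqrt{x_0+x_i}=\sqrt{x_0}+\frac1\pi\int_{x_0}^\infty\frac{x_i}{x_i+t}\,\frac{\sqrt{t-x_0}}{t}\,dt .$$
The integral formula follows by subtracting two instances of $\sqrt x=\frac1\pi\int_0^\infty\frac{x}{x+t}\,t^{-1/2}dt$. For each $t>0$, the matrix with entries
$$\frac{1}{x_i+x_j}\Big(\frac{x_i}{x_i+t}+\frac{x_j}{x_j+t}\Big)=\frac{t+2x_ix_j/(x_i+x_j)}{(x_i+t)(x_j+t)}$$
is positive semidefinite. Since $l_{ij}=\tau(x_i+x_j)$, integration shows that $\big[(1+\lambda_i+\lambda_j)/l_{ij}\big]\succeq0$.

The Schur product theorem now gives $u/l\succeq0$, then $v/l\succeq0$, and then $\omega:=u\circ(v/l)\succeq0$. Because $R_{ii}>0$, we have $\omega_{ii}<1$. Thus $0\le\omega_{ij}\le\sqrt{\omega_{ii}\omega_{jj}}<1$. It follows that $R_{ij}>0$ and
$$l/R=\sum_{m\ge0}\omega^{\circ m}\succeq0.$$
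Multiplying entrywise by $1/l$, $u/l$ and $v/l$ proves the other three assertions.

**Step 3: the inequalities.** From (9) and $Y=v\circ W+Ja$,
$$\begin{aligned}W&=(u/R)\circ Ja+(1/R)\circ Jb+\tau^2(1/R)\circ I,\\ Y&=(l/R)\circ Ja+(v/R)\circ Jb+\tau^2(v/R)\circ I.\end{aligned}$$
The last term in each line is positive definite. Applying $J^*$ gives (8). ∎

### B.3 Symmetrization

**Lemma B.3.** *Assume (7). Let $U,V>0$ and $p=UV$. Every nonzero $c\in\mathbb R^S$ with nonnegative entries satisfies*
$$\|c\|^2>\sum_{i=1}^d\Theta_i\,(Jc)_{ii}^2,\qquad\text{where}\quad \Theta_i=\frac{Uu_{ii}+Vv_{ii}+4pl_i/(p+l_i)}{(U+V)R_{ii}}.$$

*Proof.* Put $h_i=2p/(p+l_i)$ and $\sigma_{ij}=(h_i+h_j)l_{ij}$. Direct expansion gives
$$\frac p{l_{ij}}-h_ih_j=\frac{l_i-p}{l_i+p}\cdot\frac p{l_{ij}}\cdot\frac{l_j-p}{l_j+p},$$
so $p/l-hh^\top\succeq0$. For every $t>0$, it follows that
$$\Big[\frac{t^2p}{l_{ij}}+1-t(h_i+h_j)\Big]=t^2\big(p/l-hh^\top\big)+(\mathbf 1-th)(\mathbf 1-th)^\top\succeq0.$$
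Multiplying entrywise by $l/R\succeq0$ gives $t^2p/R+l/R-t\sigma/R\succeq0$. By (6), the inequality $tp\,Q_{1/R}+t^{-1}Q_{l/R}\ge Q_{\sigma/R}$ holds entrywise. Take the infimum over $t$ separately in each entry:
$$2\sqrt{p\,Q_{1/R}(s,s')\,Q_{l/R}(s,s')}\ge Q_{\sigma/R}(s,s').\tag{10}$$

Now multiply row $s$ of the first inequality in (8) by $Uc_s^2/a_s$. Multiply row $s$ of the second by $Vc_s^2/b_s$. Sum all these inequalities. The left side is $(U+V)\|c\|^2$, and the inequality stays strict because $c\neq0$.

The four matrices in (8) are symmetric and entrywise nonnegative. Pairing $(s,s')$ with $(s',s)$ and using the AM–GM inequality gives
$$\sum_{s,s'}Q_{u/R}(s,s')\,c_s^2\frac{a_{s'}}{a_s}\ge c^\top Q_{u/R}c,\qquad \sum_{s,s'}Q_{v/R}(s,s')\,c_s^2\frac{b_{s'}}{b_s}\ge c^\top Q_{v/R}c.$$
For the mixed terms, pair entry $(s,s')$ of $Q_{1/R}$ with entry $(s',s)$ of $Q_{l/R}$. By AM–GM and (10),
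$$UQ_{1/R}(s,s')\,c_s^2\frac{b_{s'}}{a_s}+VQ_{l/R}(s,s')\,c_{s'}^2\frac{a_s}{b_{s'}}\ge c_sc_{s'}\,Q_{\sigma/R}(s,s').$$
Combining these bounds with (6),
$$(U+V)\|c\|^2>\sum_{i,j}\frac{Uu_{ij}+Vv_{ij}+\sigma_{ij}}{R_{ij}}\,(Jc)_{ij}^2.$$
Every term on the right is nonnegative. Keep those with $i=j$, and note that $\sigma_{ii}=4pl_i/(p+l_i)$. ∎

The next lemma chooses $U$ and $V$ at the curvature $\mu$ for which the square in (4) vanishes.

**Lemma B.4.** *Let $0<q_0\le\tau/2$ and $z=(1+2\tau)q_0/\tau^2$, and suppose $r<z$. Then (7) holds. Define $\mu>0$ by $k(\mu)=\tau-q_0$, and take $U=q_0+\mu^2$ and $V=q_0+(1+\mu)^2$. Then, for all $i$,*
$$\Theta_i\ge\frac1{q_0+\lambda_i^2/B}.$$

*Proof.* The upper bound in (7) is equivalent to $q_0\le\tau/2$. Fix $i$ and drop the subscripts from $\lambda_i,l_i,u_{ii},v_{ii},\sigma_{ii}$. Put
$$w=q_0+\lambda^2/B,\qquad U'=q_0+\lambda^2,\qquad V'=q_0+(1+\lambda)^2,$$
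$$\delta=k(\lambda)-k(\mu)=(\lambda-\mu)(1+\lambda+\mu).$$
Then $u=U'-w$, $v=V'-w$ and $l=(1+2\tau)q_0-\tau^2+2\tau k(\lambda)$. The identity
$$(q_0+x^2)\big(q_0+(1+x)^2\big)=\big(q_0+k(x)\big)^2+q_0,$$
used at $x=\mu$ and $x=\lambda$, gives
$$p=\tau^2+q_0,\qquad U'V'-l=\delta^2.$$
We also have
$$U+V=2\tau+1,\qquad l-p=2\tau\delta,\qquad l+p=2\tau\big(q_0+k(\lambda)\big)+2q_0.$$
Since $(U'-U)(V'-V)=\delta^2-(\lambda-\mu)^2$, we obtain
$$UV'+VU'=p+l+(\lambda-\mu)^2.$$
Finally,
$$\sigma=\frac{4pl}{p+l}=p+l-\frac{4\tau^2\delta^2}{p+l}.$$

The claim says that $G:=w(Uu+Vv+\sigma)-(U+V)(l-uv)$ is nonnegative. Substitute $u=U'-w$ and $v=V'-w$. The terms in $w^2$ cancel, leaving
$$\begin{aligned}G&=(U+V)(U'V'-l)-w(UV'+VU'-\sigma)\\&=\delta^2\Big[\Big(1-\frac{w}{(1+\lambda+\mu)^2}\Big)+2\tau\Big(1-\frac{2\tau w}{p+l}\Big)\Big].\end{aligned}$$
Because $q_0\le\tau/2$, we have $q_0\le k(\mu)$. Hence $w\le k(\mu)+\lambda^2\le(1+\lambda+\mu)^2$. Also $w\le q_0+k(\lambda)$, so $2\tau w\le p+l$. Both terms in the bracket are therefore nonnegative. ∎

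### B.4 Proof of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* Put $q=\bar\gamma\|H\|_F^2/B$, which is nonnegative by (3). Let $q_0=\min\{q,\tau/2\}$. The claimed lower bound on $r$ is $z=(1+2\tau)q_0/\tau^2$. Suppose that $r<z$. Then $q_0>0$, so Lemmas B.3 and B.4 apply.

Take $c=J^*H$, whose entries are positive. We can compute its norm in two ways:
$$\|c\|^2=\frac{\mathbb E(g^\top Hg)^2}{B}=q\|H\|_F^2+\frac{\operatorname{Tr}H^4}B,\qquad \|c\|^2=\langle H,Jc\rangle=\sum_i\lambda_i(Jc)_{ii}.$$
Write $w_i=q_0+\lambda_i^2/B$. The Cauchy–Schwarz inequality and the two lemmas give
$$\|c\|^4\le\Big(\sum_iw_i\lambda_i^2\Big)\Big(\sum_i\frac{(Jc)_{ii}^2}{w_i}\Big)<\Big(q_0\|H\|_F^2+\frac{\operatorname{Tr}H^4}B\Big)\|c\|^2.$$
Thus $q<q_0$, which is impossible. The assertion about the loss follows from Lemma B.1. ∎

*Proof of Theorem 3.1.* Return to general $\rho$. Stability gives $r_{\rm SAM}\le1<1+\eta/(2\rho)$. Theorem 3.2 then yields $\eta_{\rm eff}^2\bar\gamma\|H\|_F^2\le B$. Part (a) follows from $\bar\gamma\ge\gamma$.

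For (b), note that $\mathbb E\theta^t=(I-\eta k(H))^t\theta^0$ and $\mathbb E\mathcal L(\theta^t)\ge\mathcal L(\mathbb E\theta^t)$. Stability therefore forces $\lambda_1\le\Lambda$. With $x=\eta/\eta_{\rm eff}\in(0,1]$, we have
$$\eta k(2/\eta_{\rm eff})=2x+2(1-x^2)\ge2,$$
and so
$$\Lambda\le2/\eta_{\rm eff}.\tag{11}$$
By (3), $\|H\|_F^2\le\bar\gamma\|H\|_F^2+\lambda_1^2\le(B+4)/\eta_{\rm eff}^2$. ∎

### B.5 Proof of Proposition 3.3

We keep general $\rho$. Given $0<q\le1/(2\eta\rho)$, let $\mu>0$ solve $k(\mu)=1/\eta-\rho q$. Choose any integer $d$ with $1\le d\le1+Bq/\mu^2$, and put
$$\kappa=\frac{1+Bq/\mu^2}{d}\ge1.$$
Fix an integer $m\ge\kappa$. There are numbers $\alpha_1,\dots,\alpha_m\ge0$ with mean $\mu$ and mean square $\kappa\mu^2$. Indeed, along the segment from $(\mu,\dots,\mu)$ to $(m\mu,0,\dots,0)$, the mean is constant and the mean square runs from $\mu^2$ to $m\mu^2$.

Use the linear model with zero labels and the $dm$ feature vectors $\sqrt{d\alpha_j}\,e_i$, for $i\le d$ and $j\le m$. Then
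$$H=\mu I,\qquad\mathbb E[\|g\|^2gg^\top]=d\kappa\mu^2I=(\mu^2+Bq)I.$$
Consequently $\operatorname{Tr}(\Sigma(\theta)H)=2Bq\,\mathcal L(\theta)$. So Assumption 2.2 is an equality, with constant $Bq/\|H\|_F^2$.

Also $\mathbb E[(H')^2]=(\mu^2+q)I$. By (4) and the choice of $\mu$,
$$\mathbb E[A_t^\top A_t]=\varphi(\mu,q)I=\eta_{\rm eff}^2\,q\,I.$$
This proves (a).

For (b), take $q=\eta_{\rm eff}^{-2}$. Since $\eta\sqrt q\le1$,
$$k(\mu)=(\eta+\rho)q\le\sqrt q+\rho q=k(\sqrt q),$$
so $\mu^2\le q$. For $1\le\gamma\le B$, the integer $d=\lfloor Bq/(\gamma\mu^2)\rfloor$ is therefore an allowed choice. The alignment constant is $Bq/(d\mu^2)\ge\gamma$, and
$$\|H\|_F^2=d\mu^2>Bq/\gamma-\mu^2\ge(B/\gamma-1)q.\qquad∎$$

### B.6 Proof of Theorem 3.4

Normalize $\rho=1$. Since $r\le1$, every $z\in(1,1+1/(2\tau)]$ satisfies (7). By (8), $Q_{v/R}\,b<b$.

If a nonnegative matrix $Q$ satisfies $Qb\le b$ for a positive vector $b$, it does not increase the norm $\max_s|x_s|/b_s$. Its spectral radius is then at most $1$. As $Q_{v/R}$ is symmetric, $\|Q_{v/R}\|\le1$. Equivalently, the map $c\mapsto\sqrt{v/R}\circ Jc$ has norm at most $1$. So does its adjoint, which gives
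$$\|J^*X\|^2\le\sum_{i,j}\frac{R_{ij}}{v_{ij}}X_{ij}^2$$
for every symmetric $X$. Add $\sum_{i,j}u_{ij}X_{ij}^2$ to both sides and let $z\downarrow1$. For $X\neq0$, we obtain
$$\langle X,\mathcal C(X)\rangle\le\tau\sum_{i,j}\frac{k_i+k_j}{v_{ij}}X_{ij}^2<\tau\sum_{i,j}(\lambda_i+\lambda_j)X_{ij}^2.\tag{12}$$
The strict inequality holds because $(\lambda_i+\lambda_j)v_{ij}\ge k_i+k_j+2\lambda_i\lambda_j$.

The SGD operator is $\mathcal T_0(X)=X-\eta(HX+XH)+\eta^2\mathcal C(X)$. By (12), $\langle X,\mathcal T_0(X)\rangle<\langle X,X\rangle$ for all $X\ne0$. Take $X$ to be an eigenvector with eigenvalue $r_{\rm SGD}$, which exists by Lemma B.1. Then $r_{\rm SGD}<1$. ∎

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 4.1

**Sufficiency.** Suppose that $\lambda_1\le\Lambda$ and $\Psi(H)<1$. Choose rational numbers
$$\pi_i\ge\frac{\lambda_i^2}{\lambda_i^2+B\nu(\lambda_i)}$$
that sum to $1$. If the eigenvalues are equal and $\Psi(H)\le1$, take $\pi_i=1/d$.

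Let a fraction $\pi_i$ of the examples have feature vector $\sqrt{\lambda_i/\pi_i}\,e_i$. The Hessian is $H$, and all batch Hessians are diagonal. The batch curvature in coordinate $i$ has mean $\lambda_i$ and variance $\lambda_i^2(1/\pi_i-1)/B\le\nu(\lambda_i)$. By (4), the second moment of each coordinate is nonincreasing, so the minimum is stable.

**Necessity.** We showed that $\lambda_1\le\Lambda$ in Appendix B.4. Normalize $\rho=1$ and take $z\in(1,1+1/(2\tau)]$. Since $R_{ii}>0$, there is a unique $w_i>0$ with
$$(u_{ii}+w_i)(v_{ii}+w_i)=l_i.$$
By (4), $w_i\to\nu(\lambda_i)+\lambda_i^2/B$ as $z\downarrow1$. We have $R_{ii}=w_i(u_{ii}+v_{ii}+w_i)$. Also $u_{ii}\le v_{ii}$, so $u_{ii}+w_i\le\sqrt{l_i}$. Therefore
$$\frac1{w_i}\le\frac{v_{ii}+\sqrt{l_i}}{R_{ii}}.\tag{13}$$

Appendix B.6 gives $\|Q_{v/R}\|\le1$. We claim that also $\|Q_{\sqrt l/R}\|\le1$. By (8), $Q_{1/R}Q_{l/R}\,a<a$, so this product has spectral radius at most $1$.

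Let $M_1$ and $M_2$ be entrywise multiplication by $\sqrt{1/R}$ and $\sqrt{l/R}$, and put $N=M_1JJ^*M_2$. By cyclic permutation, $Q_{1/R}Q_{l/R}$ has the same nonzero eigenvalues as $NN^*$. Hence $\|N\|\le1$. The symmetric matrix $Q_{\sqrt l/R}=J^*M_2M_1J$ has the same nonzero eigenvalues as $N$, which proves the claim.

Take $c=\sqrt{B/n}\,\mathbf 1$, so that $Jc=H$ and $\|c\|^2\le B$. By (6) and (13),
$$\sum_i\frac{\lambda_i^2}{w_i}\le c^\top\big(Q_{v/R}+Q_{\sqrt l/R}\big)c\le2B.$$
Letting $z\downarrow1$ gives $\Psi(H)\le2$.

If all eigenvalues are equal, apply Lemma B.3 with this $c$ and with $U=u_{11}+w_1$, $V=v_{11}+w_1$. Then $p=l_1$, and the numerator of each $\Theta_i$ is
$$Uu_{11}+Vv_{11}+2UV=(U+V)(u_{11}+v_{11}+w_1).$$
Thus $\Theta_i=1/w_1$ and $d\lambda_1^2/w_1\le B$. Letting $z\downarrow1$ gives $\Psi(H)\le1$. ∎

### C.2 Proof of Proposition 4.2

By Jensen's inequality,
$$\mathbb E\operatorname{Tr}\big[(H')^2\big]=\beta\|H\|_F^2+\frac{\mathbb E\|g\|^4}B\ge\beta\|H\|_F^2+\frac{(\operatorname{Tr}H)^2}B.\tag{14}$$

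**(a)** Taking $X=I$ in (12) bounds the left side of (14) by $(2/\eta)\operatorname{Tr}H$. Hence $\eta\operatorname{Tr}H\le2B$, and this inequality is unaffected by the normalization.

Conversely, fix $0<x<2B/\eta$. Since $\nu(\lambda)/\lambda\to2/\eta$ as $\lambda\to0$,
$$\Psi\big((x/d)I_d\big)\to\frac{\eta x}{2B}<1\qquad(d\to\infty).$$
By Theorem 4.1, the trace $x$ is attained for large $d$.

**(b)** Let $\rho\ge0$ be arbitrary. Now $A_t=I-\eta k(H_t')$ is symmetric, so $\mathcal T$ is self-adjoint. Lemma B.1 gives $\langle I,\mathcal T(I)\rangle\le d$, that is,
$$\mathbb E\operatorname{Tr}\big[\eta k(H')^2-2k(H')\big]\le0.$$
The function $\psi(x)=\eta(1+\rho x)(1+\rho x+\rho\Lambda)$ is positive and nondecreasing on $x\ge0$. For such $x$,
$$\eta k(x)^2-2k(x)=\psi(x)\,x(x-\Lambda)\ge\psi(\Lambda)\,x(x-\Lambda).$$
Applying this to the eigenvalues of $H'$ gives $\mathbb E\operatorname{Tr}[(H')^2]\le\Lambda\operatorname{Tr}H$. Together with (14),
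$$(B-1)\|H\|_F^2+(\operatorname{Tr}H)^2\le B\Lambda\operatorname{Tr}H.$$
It follows that $\operatorname{Tr}H\le B\Lambda$.

For $B\ge2$, maximizing over the trace gives
$$\|H\|_F^2\le\frac{B^2\Lambda^2}{4(B-1)}\le\frac{(B+2)\Lambda^2}4.$$
For $B=1$, we have $\|H\|_F^2\le(\operatorname{Tr}H)^2\le\Lambda^2$. In both cases $\|H\|_F^2\le(B+3)\Lambda^2/4$, and (11) completes the proof. ∎
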